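# The price of a root n smoothing parameter selector

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known root n bandwidth selectors tune estimators that are inefficient under the smoothness which the selectors need. We show that this conflict is unavoidable for linear smoothers, and find its exact size. We treat white noise regression, and estimation of a positive density on the circle, over a periodic Sobolev ball of order $s>1/2$. The family of smoothers is fixed, satisfies a polynomial compactness condition, and in the density model weights all locations equally. We determine every attainable pair of exponents for the optimal mean integrated squared error (MISE) and for the relative error of a selector, up to root n. A family with the minimax rate $n^{-2s/(2s+1)}$ admits no selection exponent above $1/(4s+2)$. The best MISE exponent compatible with root n selection is $(4s-1)/(4s+2)$. We also find the best such exponent for symmetric nonnegative kernels. Trigonometric series estimators, and smoothing splines in regression, have no root n selector on any such ball, however large $s$ is.

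AMS Subject Classification: 62G05, 62G07, 62G20.

key words: bandwidth selection, linear smoothers, lower bounds, nonnegative kernels, saturation, smoothing splines

short title: the price of root n selection

## 1. Introduction

A data based bandwidth $\hat h$ for a kernel density estimator is commonly judged by the rate at which $\hat h/h_0-1$ tends to zero, where $h_0$ minimizes the MISE. Jones, Marron and Sheather (1996) survey this work. Least squares cross-validation has rate $n^{-1/10}$ (Hall and Marron 1987), and the rule of Sheather and Jones (1991) has rate $n^{-5/14}$. The rate $n^{-1/2}$ was reached by Hall, Sheather, Jones and Marron (1991) and by Chiu (1991). Jones, Marron and Park (1991) reached it with nonnegative kernels alone, by making the pilot bandwidth depend on $h$. Hall and Marron (1991) showed that $n^{-1/2}$ cannot be improved, nor $n^{-1/10}$ when only two derivatives are assumed. Fan and Marron (1992) found the best constant.

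Two remarks of Jones, Marron and Park are our starting point. They objected to procedures that use a better estimator to choose the bandwidth than to estimate the curve. They also expected their conclusions to carry over to regression, splines and orthogonal series.

Loader (1999) pressed an objection of the first kind. Fast selectors need extra derivatives, and with those derivatives the estimator being tuned is no longer efficient. His argument and the lower bounds above concern one given kernel, rescaled. They leave open whether a better designed family of estimators could be both efficient and easy to tune.

We settle this question for linear smoothers, under the assumptions of Section 2. If the curve has $s>1/2$ derivatives, a selector with relative error $n^{-a}$, $0<a\le1/2$, raises the exponent of the MISE above its minimax value by at least

$$\pi(a)=\min\Big\{\Big(a-\frac1{4s+2}\Big)_+,\ \frac a{2s+1}\Big\}. \tag{1.1}$$

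For every such $a$, some family of kernels pays exactly this price. The next table shows what is needed for the familiar MISE rate $n^{-4/5}$.

| Smoothers allowed | Selector rate | Necessary and sufficient smoothness |
|---|---|---|
| linear | $n^{-1/10}$ | $s\ge2$ |
| linear | $n^{-1/2}$ | $s\ge13/4$ |
| symmetric nonnegative kernels, of any shapes | $n^{-1/2}$ | $s\ge17/4$ |

For a single second order kernel the number $17/4$ is familiar, as the threshold for root n estimation of $\int(f'')^2$ (Bickel and Ritov 1988).

Earlier lower bounds start from an expansion of the optimal bandwidth. A general family has no such expansion, and its MISE curve need not be smooth or have a unique minimum. We use instead the fact that the optimal MISE at one sample size is nearly a weighted sum of the optimal degrees of freedom at all larger sample sizes. A good selector therefore limits how strongly the optimal MISE can react to added roughness. A smoother with few degrees of freedom cannot remove that roughness, and the two effects must balance.

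The summation is a discrete form of the envelope theorem (Milgrom and Segal 2002). The testing tools are the two point and mixture arguments used by Bickel and Ritov (1988), Hall and Marron (1991) and Ingster and Suslina (2003).

Section 2 states the theorems. Section 3 applies them to series estimators and splines, for which root n selection turns out to be impossible. Proofs are in Section 4.

## 2. Asymptotic Theory

We treat two models on $[0,1]$ together.

- In the *regression model* we observe $dY=f(y)\,dy+n^{-1/2}dW$, with $W$ a Brownian motion. Put $\gamma=0$.
- In the *density model* $dY$ is the empirical measure of $n$ independent observations from $f$. Put $\gamma=1$.

A linear smoother is a function $S\in L^2([0,1]^2)$, which we identify with its integral operator. It gives the estimator $\int S(x,y)\,dY(y)$, and its *degrees of freedom* are

$$k(S)=\iint S(x,y)^2\,dx\,dy .$$

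For a compactly supported kernel $K$ wrapped around the circle, $k=h^{-1}\int K^2$ when $h$ is small. Relative errors in $k$ and in $h$ are then equivalent.

Write $\|\cdot\|$ for the $L^2$ norm, $\theta_j=\int f(y)e^{-2\pi ijy}dy$, and $\|f\|_s^2=\sum_{j\ne0}|j|^{2s}|\theta_j|^2$. We make the following assumptions on the class $\Theta$ of curves and the family $\mathcal S$ of smoothers.

**(A.1)** $\Theta=\{f:\int f=1,\ \|f-f_0\|_s\le L\}$, where $s>1/2$, $\int f_0=1$ and $0<L<\|f_0\|_s<\infty$. In the density model, the members of $\Theta$ have a common positive lower bound.

**(A.2)** $\mathcal S$ does not depend on $n$. For some $C_0$ and all $x\ge2$, the set $\{S\in\mathcal S:k(S)\le x\}$ is compact in $L^2([0,1]^2)$ and can be covered by $x^{C_0}$ balls of radius $1/x$.

**(A.3)** In the density model, $\int S(x,y)^2dx$ does not depend on $y$, for each $S\in\mathcal S$.

The ball in (A.1) may be arbitrarily small. It excludes the constant function, which has no bias to trade against variance. Assumption (A.2) expresses that there are finitely many tuning parameters. These may be discrete or continuous, and may alter the shape of the kernel as well as its scale. Assumption (A.3) holds for all convolutions on the circle and for histograms with equal bins.

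The MISE of $S$ is

$$R_n(S,f)=\|f-Sf\|^2+n^{-1}\{k(S)-\gamma\|Sf\|^2\}. \tag{2.1}$$

For $n\ge2$ it is at least $\{k(S)-2\|f\|^2\}/n$, so by (A.2) it has a minimizer $S_n(f)$. Let $r_n(f)$ be the minimum and put $k_n(f)=k(S_n(f))$. If there are several minimizers, any choice is allowed.

We say that $\mathcal S$ *attains* $(\kappa,a)$ if there are statistics $\hat k_n$ such that, for each $f\in\Theta$,

$$r_n(f)=O(n^{\kappa-1}), \tag{2.2}$$

$$\hat k_n-k_n(f)=O_p\{n^{-a}k_n(f)\}. \tag{2.3}$$

No uniformity in $f$ is required. A *root n selector* is one satisfying (2.3) with $a=1/2$. The minimax rate over $\Theta$ corresponds to $\kappa_0=1/(2s+1)$.

**Theorem 1.** *Assume (A.1), and let $0<\kappa<1$ and $0<a\le1/2$. In either model, some family satisfying (A.2) and (A.3) attains $(\kappa,a)$ if and only if*

$$\kappa\ge\kappa_0+\pi(a),$$

*with $\pi$ as in (1.1). When this holds, the family can be taken to consist of convolutions, and (2.2) and (2.3) can be made uniform over $\Theta$.*

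**Case 1: efficient smoothers.** If $\kappa=\kappa_0$, the largest possible $a$ is $1/(4s+2)$. For $s=2$ this gives the cross-validation rate $n^{-1/10}$. No redesign of the estimator improves this exponent without losing a power of $n$ in the MISE.

**Case 2: root n selectors.** If $a=1/2$, the smallest possible $\kappa$ is $3/(4s+2)$. The corresponding MISE is $n^{-(4s-1)/(4s+2)}$, which exceeds the minimax rate by the factor $n^{1/(4s+2)}$.

**Case 3: nonnegative kernels.** Here the price of root n selection can be higher.

**Theorem 2.** *Assume (A.1), and let $0<\kappa<1$. In either model, some family of convolutions with symmetric probability densities on the circle satisfies (A.2) and attains $(\kappa,1/2)$ if and only if*

$$\kappa\ge\max\Big\{\frac3{4s+2},\ \frac{4s+19}{40s+10},\ \frac15\Big\}. \tag{2.4}$$

The three terms are largest for $s\le2$, for $2\le s\le17/4$, and for $s\ge17/4$, respectively. So nonnegativity adds nothing to the price exactly when $s\le2$.

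Our last theorem describes the families that admit root n selectors. Let $\|g\|_s<\infty$ and $\int g=1$. Call $g$ *easier than* $f$ if, for every $\epsilon>0$,

$$\|g-Sg\|\le\epsilon\|f-Sf\|$$

for all $S\in\mathcal S$ with $k(S)$ large enough. Say that $\mathcal S$ is *saturated at* $f$ if $f$ is not an $L^2$ limit of functions easier than $f$. A second order kernel is saturated at every smooth nonconstant $f$, since only constants have bias of smaller order than $h^2$.

**Theorem 3.** *Assume (A.1)–(A.3), that $r_n(f)\to0$ for each $f\in\Theta$, and that there is a root n selector. Then at every $f$ in a subset of $\Theta$ which is dense and open for $\|\cdot\|_s$, the family $\mathcal S$ is saturated and*

$$\limsup_{n\to\infty}\frac{\log r_n(f)}{\log n}\ge-\frac{4s-1}{4s+2}. \tag{2.5}$$

Such a subset contains trigonometric polynomials. The loss in Case 2 is therefore incurred even at very smooth curves.

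## 3. Examples

**Series estimators.** Let $S_D$ multiply $\theta_j$ by $\chi(|j|/D)$, $D\ge1$, where $\chi$ is Lipschitz, compactly supported and equal to one near zero. We also allow sharp truncation at integer $D$. Then $k\asymp D$, assumptions (A.2) and (A.3) hold, and $r_n(f)\to0$.

Every trigonometric polynomial is reproduced exactly once $D$ is large. The partial Fourier sums of $f$ are therefore easier than $f$, and the family is saturated nowhere.

**Smoothing splines.** In the regression model, the smoothing spline with penalty $\lambda\int(g^{(m)})^2$, $m\ge1$, is $S_\lambda=(I+\lambda\Omega)^{-1}$, $0<\lambda\le1$. Here $\Omega g=(-1)^mg^{(2m)}$. The domain of $\Omega$ consists of the functions with $2m$ square integrable derivatives such that

$$g^{(i)}(0)=g^{(i)}(1)=0,\qquad m\le i<2m.$$

This operator is self-adjoint and nonnegative, and its $j$th positive eigenvalue is of order $j^{2m}$ (Utreras 1983). Hence $k\asymp\lambda^{-1/(2m)}$ and $r_n(f)\to0$. The derivative of $S_\lambda$ in $\log\lambda$ has Hilbert–Schmidt norm at most $k^{1/2}$. Thus (A.2) holds, and a root n selector of $\lambda$ would give one of $k$.

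By the spectral theorem, $\lambda^{-1}\|g-S_\lambda g\|$ increases as $\lambda\downarrow0$, and its limit is finite exactly when $g$ is in the domain of $\Omega$. Suppose $f$ is outside that domain. Then every $g\in C_c^\infty(0,1)$ with integral one is easier than $f$. Such functions approximate $f$ in $L^2$, so the family is not saturated at $f$.

Every nonempty open subset of $\Theta$ contains such an $f$, because one of $\cos2\pi y$ and $\sin2\pi y$ violates the condition $g^{(m)}(0)=0$. The effect of these boundary conditions on the bias of splines is due to Rice and Rosenblatt (1983). Theorem 3 now gives the following.

**Corollary.** *Under (A.1), whatever $s$, $f_0$ and $L$ may be, there is no root n selector for the series estimators above in either model. There is none for smoothing splines in the regression model.*

**Scope.** The requirement that $\mathcal S$ not depend on $n$ cannot be dropped, since a family with one member for each $n$ needs no selection. The families used to prove sufficiency depend on $\Theta$ and add bias on purpose. They show that the bounds are exact, and are not proposed for practical use. We do not treat nonlinear estimators or densities on the whole line.

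## 4. Proofs

Below, $c$ and $C$ are positive constants that may change between appearances. They do not depend on the sample size, on $D$, or on $f\in\Theta$. A *ball* is a set of the form in (A.1).

We use two standard facts (Boucheron, Lugosi and Massart 2013). If $\zeta$ is a standard normal vector and $F$ is $1$-Lipschitz, then $\operatorname{var}F(\zeta)\le1$, and each tail of $F(\zeta)-EF(\zeta)$ beyond $t$ has probability at most $e^{-t^2/2}$.

We state five lemmas, deduce the theorems, and then prove the lemmas.

**Lemma 4.1.** *If $\mathcal S$ attains $(\kappa,a)$, then every ball in $\Theta$ contains a ball on which, for a suitable choice of minimizers and all $n\ge n_0$,*

$$r_n(f)\le Cn^{\kappa-1}, \tag{4.1}$$

$$P_f\{|\hat k_n-k_n(f)|\le Cn^{-a}k_n(f)\}\ge0.9 . \tag{4.2}$$

*If only (2.3) is assumed, the same holds for (4.2) alone.*

It is convenient to remove $\gamma$ from the criterion. Put

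$$M_n(f)=\min_{S\in\mathcal S}\{\|f-Sf\|^2+k(S)/n\}.$$

**Lemma 4.2.** *If $r_N(f)\to0$, then $0\le M_n(f)-r_n(f)\le C/n$ and*

$$\Big|M_n(f)-\sum_{N\ge n}\frac{k_N(f)}{N(N+1)}\Big|\le Cn^{-1}M_n(f)^{1/2}.$$

For an integer $D\ge5$, let $U$ be the $2D$-dimensional space of real trigonometric polynomials with frequencies $1,\dots,D$. Put

$$\tau=(L/6)D^{-s-1/2},\qquad \rho=\tau(2D)^{1/2},\qquad b=\kappa-a .$$

Then $f_0+u\in\Theta$ whenever $u\in U$ and $\|u\|\le4\rho$. Let $v$ be a $N(0,\tau^2I)$ element of $U$. Note that $P(\|v\|>2\rho)\le e^{-D}$.

**Lemma 4.3.** *Suppose (4.2) holds on $\Theta$. Then for large $N$ and all $f,g\in\Theta$,*

$$k_N(g)\le k_N(f)\exp\{CN^{-a}(1+N^{1/2}\|f-g\|)\}. \tag{4.3}$$

*If (4.1) also holds, there is a function $F_N$ on $L^2$, with Lipschitz constant $CN^{b+1/2}$, such that $|F_N-k_N|\le CN^b$ on $\Theta$ and*

$$|EF_N(f_0+v)-F_N(f_0)|\le CN^b\{1+D^{1/2}\min(N\tau^2,N^{1/2}\tau)\}. \tag{4.4}$$

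Under (4.1), every minimizer in the definition of $M_n(f)$, $f\in\Theta$, has $k(S)\le\bar k$, where $\bar k=Cn^\kappa$. Let $\alpha_S$ and $\omega_S$ be the Hilbert–Schmidt and operator norms of the restriction of $I-S$ to $U$.

**Lemma 4.4.** *Suppose (4.1) holds on $\Theta$. Let $D=\lceil n^\beta\rceil$ with $\beta>0$, and put $\ell=\tau\log n$. Suppose there are $\eta>0$ and $\mu=\mu_n\ge n^{-C}$ such that, for large $n$,*

$$\alpha_S\ge\mu D^{1/2},\qquad \omega_S\le n^{-\eta}\alpha_S\qquad\text{whenever }k(S)\le\bar k. \tag{4.5}$$

*Then with probability tending to one, $f_0+v\in\Theta$ and*

$$M_n(f_0+v)\ge\inf_{u\in U,\ \|u\|\le\ell}M_n(f_0+u)+c\mu^2D^{-2s}.$$

The last lemma supplies selectors. Put $q=1/\kappa-1$ and $\partial=x\,d/dx$. For $A\ge1$ let $\varepsilon=A^{1/2}x^{-q/2}$, and consider only $x$ for which $\varepsilon\le1$. Let $S_x$ be the convolution with real multipliers $w_j(x)=w_{-j}(x)$, smooth in $x$, with $w_0=1$. Write $k(x)=k(S_x)$ and

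$$1-w_j=\varepsilon+g_j,\qquad j\ne0 .$$

Suppose that $k$, $\partial k$ and $\partial^2k$ are all asymptotic to the same positive multiple of $x$. Suppose also that for some $u_j=u_j(x)\in[0,1]$,

$$|\partial^ig_j|\le Cu_j\quad(i=0,1,2),\qquad \sum_{j\ne0}u_j^2|\theta_j|^2\le Cx^{-q}\quad\text{on }\Theta, \tag{4.6}$$

with $C$ independent of $A$.

**Lemma 4.5.** *Take $A$ and then $x_0$ large enough, and let $\mathcal S=\{S_x:x\ge x_0\}$. Then (2.2) holds uniformly, and for large $n$ all optimal $x$ lie in an interval $I_n=[cn^\kappa,Cn^\kappa]$. Put $e_j=\sup_{I_n}\max_{i=1,2}|\partial^i(1-w_j)^2|$. For any $J=J_n$ there is a selector whose relative error is $O_p(n^{-1/2}+\delta_n)$, uniformly on $\Theta$, where*

$$\delta_n=n^{1-\kappa}\sup_\Theta\Big\{\sum_{|j|>J}e_j|\theta_j|^2+\Big(\sum_{0<|j|\le J}e_j^2\big(n^{-1}|\theta_j|^2+n^{-2}\big)\Big)^{1/2}\Big\}.$$

### The basic inequality

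In proving necessity we may, by Lemma 4.1, replace $\Theta$ by a smaller ball on which (4.1) and (4.2) hold. Suppose that $b<1/2$, that Lemma 4.4 applies, and that $n^{1/2}\ell\to0$. We claim that for large $n$,

$$\mu^2D^{-2s}\le Cn^{b-1}+CD^{1/2}\sum_{N\ge n}N^{b-2}\min(N\tau^2,N^{1/2}\tau). \tag{4.7}$$

Put $\Phi=\sum_{N\ge n}F_N/\{N(N+1)\}$. Since $a\le1/2$, the error in Lemma 4.2 is $O(n^{\kappa/2-3/2})=O(n^{b-1})$. Hence $|M_n-\Phi|\le Cn^{b-1}$ on $\Theta$.

The function $\Phi$ has Lipschitz constant $Cn^{b-1/2}$. So $|\Phi(f_0+u)-\Phi(f_0)|\le Cn^{b-1}$ for $\|u\|\le\ell$, and $\Phi(f_0+v)$ has standard deviation at most $Cn^{b-1}$. By (4.4) and Chebyshev's inequality, $\Phi(f_0+v)-\Phi(f_0)$ is bounded by the right side of (4.7) with probability at least $1/2$. This event meets the event in Lemma 4.4, which proves (4.7).

### Proof of Theorem 1

The stated condition is equivalent to

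$$\kappa\ge\kappa_0\quad\text{and}\quad a\le\max\{\kappa-\kappa_0/2,\ \kappa/\kappa_0-1\}. \tag{4.8}$$

*Necessity.* We have $\alpha_S\ge(2D)^{1/2}-\bar k^{1/2}$ and $\omega_S\le1+\bar k^{1/2}$. So for any $\beta>\kappa$, (4.5) holds with $\mu=1$. Lemma 4.4 gives $n^{-2s\beta}\le Cn^{\kappa-1}$. Letting $\beta\downarrow\kappa$ shows that $\kappa\ge\kappa_0$.

Suppose the second part of (4.8) fails. Then $b<\kappa_0/2$ and $b-1<-2s\kappa$. Choose $\beta>\kappa$ with $b-1<-2s\beta$, so that $n^{b-1}=o(D^{-2s})$. Since $\tau^2\asymp D^{-1/\kappa_0}$ and $\beta>\kappa_0$, we have $n^{1/2}\ell\to0$, and (4.7) applies.

Let $b'=\max(b,\kappa_0/4)$, which lies in $(0,\kappa_0/2)$. Replace $b$ by $b'$ in the sum in (4.7), extend it to all $N\ge1$, and split it at $N=\tau^{-2}$. The last term of (4.7) is then at most

$$CD^{1/2}\tau^{2-2b'}\le CD^{-2s}D^{b'/\kappa_0-1/2}=o(D^{-2s}).$$

The right side of (4.7) is thus of smaller order than the left, a contradiction.

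*Sufficiency.* Let $\chi$ be smooth with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Let $\psi\not\equiv0$ be smooth and supported in $[1,2]$. Take $p=1$ or $p=\kappa_0/\kappa$, put $D_x=x^p/10$, and define

$$w_j=(1-\varepsilon)\chi(|j|/D_x)+\xi(x)\psi(|j|/x^3),\qquad j\ne0 .$$

The two terms have disjoint supports. We choose $\xi>0$ so that $k(x)=x$. Then $\xi^2$ is the ratio of a function of order $x$ to one of order $x^3$, and applying $\partial$ increases neither order. Hence $\partial^i\xi=O(1/x)$ for $i\le2$.

Since $2sp\ge q$, (4.6) holds with $u_j=1\{|j|>D_x\}$. Also $\sum_j(\partial w_j)^2\le Cx$, which gives (A.2). All $e_j$ are bounded, and

$$e_j\le Cn^{\kappa-1}\ \text{ for }|j|\le\min_{I_n}D_x,\qquad e_j=0\ \text{ for }2\max_{I_n}D_x<|j|<\min_{I_n}x^3 .$$

For $p=1$ take $J=\min_{I_n}D_x$. Then

$$\delta_n\le C(n^{1-\kappa-2s\kappa}+n^{-1/2}),$$

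which gives every $a\le\min(1/2,\kappa/\kappa_0-1)$.

For $p=\kappa_0/\kappa$ take $J=2\max_{I_n}D_x\asymp n^{\kappa_0}$. Then

$$\delta_n\le Cn^{-1/2}+Cn^{1-\kappa}\big(n^{-6s\kappa}+n^{-1/2}J^{-s}+n^{-1}J^{1/2}\big)\le C(n^{-1/2}+n^{\kappa_0/2-\kappa}),$$

because $6s\kappa>3/2$. This gives every $a\le\min(1/2,\kappa-\kappa_0/2)$. ∎

### Proof of Theorem 2

*Necessity.* The first term of (2.4) comes from Theorem 1. Let $S$ be convolution with a symmetric density $K$ on $[-1/2,1/2]$, so that $k=\int K^2\ge1$ and

$$1-w_j=\int(1-\cos2\pi jy)K(y)\,dy .$$

By the Cauchy–Schwarz inequality, $K$ gives mass at most $1/2$ to any set of length $1/(4k)$. Apply this to the set on which $jy$ is within $1/(8k)$ of an integer. It follows that $1-w_j\ge ck^{-2}$ for $j\ne0$. As $f_0$ is not constant,

$$M_n(f_0)\ge\min_k(ck^{-4}+k/n)\ge cn^{-4/5},$$

and so $\kappa\ge1/5$.

The middle term matters only for $s>2$, where it is less than $3/10$. We may therefore assume $b=\kappa-1/2<0$. Put $m_K=\int\min(1,D^2y^2)K(y)\,dy$. Then $\omega_S\le Cm_K$. We also have

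$$D^{-1}\sum_{j=1}^D(1-\cos2\pi jy)\ge c\min(1,D^2y^2),\qquad |y|\le1/2 .$$

For $|y|\le1/D$ this follows from the terms with $j\le D/2$. For $|y|>1/D$ it follows from $|\sum_j\cos2\pi jy|\le1/(2|y|)$. Integrating against $K$ and using the Cauchy–Schwarz inequality gives $\alpha_S\ge cm_KD^{1/2}$. The bound on the mass of short sets gives $m_K\ge c\min(1,D^2/k^2)$.

Take $\beta=2/(4s+1)$. This is less than $3/(4s+2)$, and hence less than $\kappa$. So (4.5) holds with $\mu=cD^2n^{-2\kappa}$. Moreover $n\tau^2D^{1/2}\asymp1$, so $n^{1/2}\ell\to0$. Since $b<0$, the last term in (4.7) is at most $CD^{1/2}\tau^2n^b\le Cn^{b-1}$. Therefore

$$D^{4-2s}n^{-4\kappa}\le Cn^{\kappa-3/2},$$

which says that $\kappa\ge(4s+19)/(40s+10)$.

*Sufficiency.* Take $w_j=(1-\varepsilon)e^{-j^2/x^2}$ for $j\ne0$. This kernel is a mixture of a wrapped normal density and the uniform density. By Poisson summation, $k$, $\partial k$ and $\partial^2k$ are asymptotic to $(\pi/2)^{1/2}x$. Assumption (A.2) follows as before. Condition (2.4) implies $q\le\min(2s,4)$, so (4.6) holds with $u_j=\min(1,j^2/x^2)$.

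Now $e_j\le C\{n^{\kappa-1}+\min(1,j^4n^{-4\kappa})\}$. Take $J=n^{2/(4s+1)}$. The first part of this bound contributes $O(n^{-1/2})$ to $\delta_n$. The second contributes at most

$$Cn^{1-\kappa-2s\kappa}+Cn^{1-5\kappa}\{J^{4-2s}+n^{-1/2}(1+J^{4-s})+n^{-1}J^{9/2}\}.$$

Since $n=J^{2s+1/2}$, the expression in braces is $O(J^{4-2s}+n^{-1/2})$. The three inequalities in (2.4) make the three resulting terms $O(n^{-1/2})$. ∎

### Proof of Theorem 3

By Lemma 4.1, it is enough to treat an interior point $f$ of a ball $\Theta'$ on which (4.2) holds with $a=1/2$. Lemma 4.2 and (4.3) give, for $g_1,g_2\in\Theta'$,

$$r_n(g_1)\le\exp\{C(n^{-1/2}+\|g_1-g_2\|)\}\,r_n(g_2)+C/n . \tag{4.9}$$

If (2.5) failed, then $r_n(f)=O(n^{\kappa-1})$ for some $0<\kappa<3/(4s+2)$. By (4.9) the same would hold throughout $\Theta'$, contrary to Theorem 1.

For saturation, write $r_N=r_N(f)=B_N+V_N/N$, where $B_N$ is the integrated squared bias of $S_N(f)$. Comparing $S_N(f)$ and $S_{N+1}(f)$ at both sample sizes gives

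$$\frac{V_N}{N(N+1)}\le r_N-r_{N+1}\le\frac{V_{N+1}}{N(N+1)}. \tag{4.10}$$

This inequality uses only (2.1), and holds at every $f$. It shows that $V_N$ is nondecreasing. If $V_N$ were bounded we would have $r_n=O(1/n)$, contrary to (2.5). Hence $k_n(f)\to\infty$ and $nr_n\to\infty$.

Next, $B_n\ge\kappa_0r_n$ for infinitely many $n$. Otherwise (4.10) would give $r_{N+1}\le r_N\{1-(1-\kappa_0)/(N+1)\}$ for all large $N$. Then $r_n=O(n^{\kappa_0-1})$, again contrary to (2.5).

Let $g$ be easier than $f$. Fix $t\in(0,1)$ so small that $f_t=(1-t)f+tg\in\Theta'$. At $f_t$, the smoother $S_n(f)$ has squared bias $\{(1-t)^2+o(1)\}B_n$, and its variance term differs from that at $f$ by $O(1/n)$. Along the sequence just found, therefore,

$$r_n(f_t)\le\{1-\kappa_0t+o(1)\}\,r_n(f).$$

With (4.9) this yields $1\le(1-\kappa_0t)e^{Ct\|f-g\|}$. Hence $\|f-g\|\ge\kappa_0/C$, where $C$ does not depend on $g$. ∎

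### Proofs of the lemmas

**Proof of Lemma 4.1.** For an integer $i\ge2$, let $\Theta_i$ be the set of $f\in\Theta$ such that for every $n\ge i$, (4.1) and (4.2) hold with $C=i$ for some minimizer. These sets cover $\Theta$.

Each $\Theta_i$ is closed for $\|\cdot\|_s$. To see this, fix $n$ and let $f_l\to f$ with $f_l\in\Theta_i$. Then $P_{f_l}\to P_f$ in total variation. The corresponding minimizers have bounded degrees of freedom. By (A.2), a subsequence converges to a minimizer at $f$, and along it $k_n$ and $r_n$ converge. Both inequalities pass to the limit, because the event in (4.2) is that $\hat k_n$ lies in a closed interval.

Baire's theorem, applied within any given ball, shows that some $\Theta_i$ contains a smaller ball. The same argument works with (4.1) omitted. ∎

**Proof of Lemma 4.2.** Clearly $r_n\le M_n\le C$. A minimizer of either criterion, at any sample size $N\ge n$, has squared bias at most $M_n$. For such a smoother, $\|Sf\|^2=\|f\|^2+O(M_n^{1/2})$. Thus

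$$r_n=M_n-\gamma\|f\|^2/n+O(n^{-1}M_n^{1/2}),\qquad V_N=k_N-\gamma\|f\|^2+O(M_n^{1/2}).$$

Put $T=\sum_{N\ge n}V_N/\{N(N+1)\}$. Summing (4.10), and using $V_N\ge0$ and $r_N\to0$, gives $T\le r_n\le(1+2/n)T$. The weights in $T$ add to $1/n$, so the terms in $\|f\|^2$ cancel and the lemma follows. ∎

**Proof of Lemma 4.3.** Write $\langle w,w'\rangle_f$ for $\int ww'$ in the regression model and for $\int ww'/f$ in the density model. Let $w$ be random with $f+w\in\Theta$, let $w'$ be an independent copy, and let $\bar P$ be the mixture of the laws $P_{f+w}$ at sample size $N$. Then

$$1+\chi^2(\bar P,P_f)\le E\exp(N\langle w,w'\rangle_f). \tag{4.11}$$

In regression this is an equality. In the density model the left side is $E(1+\langle w,w'\rangle_f)^N$, and the quantity in parentheses is nonnegative. Recall that total variation distance is at most $(\chi^2)^{1/2}/2$.

First take $w=g-f$. If $\|f-g\|\le cN^{-1/2}$, then $P_f$ and $P_g$ are within $0.1$ in total variation. The events in (4.2) for $f$ and $g$ therefore intersect, and $k_N(g)\le(1+CN^{-a})k_N(f)$. Dividing the segment between general $f$ and $g$ into steps of this size gives (4.3).

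Under (4.1) we have $k_N\le CN^\kappa$. The same steps then give

$$|k_N(f)-k_N(g)|\le\Delta(1+N^{1/2}\|f-g\|),\qquad \Delta=CN^b .$$

Define

$$F(f)=F_N(f)=\inf_{g\in\Theta}\{k_N(g)+\Delta N^{1/2}\|f-g\|\}.$$

This function is $\Delta N^{1/2}$-Lipschitz, and $|F-k_N|\le\Delta$ on $\Theta$. If the constant in $\Delta$ is large enough, then also

$$P_f\{|\hat k_N-F(f)|\le2\Delta\}\ge0.9,\qquad f\in\Theta. \tag{4.12}$$

The Lipschitz property gives (4.4) with the second term of the minimum.

For the first term, write $v$ as a sum of $m$ independent $N(0,t^2I)$ steps, where

$$m=\lceil N\tau^2D^{1/2}/c_0\rceil,\qquad t^2=\tau^2/m,$$

and $c_0$ is a small constant. Then $Nt^2D^{1/2}\le c_0$. Consider one step $w$, starting from $f=f_0+u$ with $u\in U$ and $\|u\|\le2\rho$.

The event $\|w\|\le2\rho$ has probability at least $0.99$, and on it $f+w\in\Theta$. Form $\bar P$ by conditioning on this event. Let $\lambda_1,\dots,\lambda_{2D}\le C$ be the eigenvalues of $\langle\cdot,\cdot\rangle_f$ on $U$. By (4.11),

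$$1+\chi^2(\bar P,P_f)\le0.99^{-2}\prod_i(1-N^2t^4\lambda_i^2)^{-1/2}\le1.04$$

if $c_0$ is small enough. So $\bar P$ and $P_f$ are within $0.1$ in total variation.

Apply (4.12) at $f$ and at $f+w$. With conditional probability at least $0.7$, $\hat k_N$ is within $2\Delta$ of both $F(f)$ and $F(f+w)$. Hence $|F(f+w)-F(f)|\le4\Delta$ with unconditional probability above $1/2$. Since $\operatorname{var}F(f+w)\le\Delta^2Nt^2\le\Delta^2$, Chebyshev's inequality gives

$$|EF(f+w)-F(f)|\le C\Delta .$$

A step starts from $\|u\|>2\rho$ with probability at most $e^{-D}$. In that case the Lipschitz property bounds its mean effect by $C\Delta D^{1/2}$. So every step changes the expectation of $F$ by at most $C\Delta$. Adding the $m$ steps proves (4.4). ∎

**Proof of Lemma 4.4.** By (A.2), the set $\{S:k(S)\le\bar k\}$ contains a net of mesh $\epsilon=\mu^2D^{-2s}/n$ with at most $n^C$ members. Replacing $S$ by the nearest member changes $\|f-Sf\|^2+k(S)/n$ by at most $C\bar k^{1/2}\epsilon=o(\mu^2D^{-2s})$, uniformly on $\Theta$.

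For $S$ in the net, let $z_S$ be the projection of $(I-S)^*(I-S)f_0$ onto $U$. The variable $\|(I-S)v\|$ has mean square $\tau^2\alpha_S^2$ and is a $\tau\omega_S$-Lipschitz function of $v/\tau$. Its mean is therefore at least $\tau(\alpha_S-\omega_S)$. By (4.5), for large $n$ each of the inequalities

$$\langle z_S,v\rangle\ge-\ell\|z_S\|,\qquad \|(I-S)v\|\ge\tau\alpha_S/2$$

fails with probability at most $\exp\{-(\log n)^2/2\}$. With probability tending to one, both hold throughout the net and $\|v\|\le2\rho$.

Put $u_S=-\ell z_S/\|z_S\|$, or $u_S=0$ if $z_S=0$. On this event,

$$\begin{aligned}
&\|(I-S)(f_0+v)\|^2-\|(I-S)(f_0+u_S)\|^2\\
&\quad=2\langle z_S,v-u_S\rangle+\|(I-S)v\|^2-\|(I-S)u_S\|^2\\
&\quad\ge\tau^2\alpha_S^2/4-\ell^2\omega_S^2\ \ge\ c\mu^2D^{-2s}.
\end{aligned}$$

Apply this to the member of the net nearest to a minimizer for $M_n(f_0+v)$. ∎

**Proof of Lemma 4.5.** The squared bias is $B(x)=\varepsilon^2Q+G(x)$, where

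$$Q=\|f-1\|^2,\qquad G=\sum_{j\ne0}(2\varepsilon g_j+g_j^2)|\theta_j|^2 .$$

The set $\Theta$ is compact in $L^2$ and excludes the constant, so $c\le Q\le C$. By (4.6) and the Cauchy–Schwarz inequality, $|\partial^iG|\le CA^{1/2}x^{-q}$ for $i\le2$. Fix $A$ so large that

$$Z(x)=-x^q\partial B=qAQ-x^q\partial G$$

satisfies $c\le Z\le C$ and $|\partial Z|\le Z/2$. The same bounds give $\partial\|S_xf\|^2=O(x^{-q/2})$.

Put $H(x)=x^q\partial k(x)/n$, a known function. By (2.1),

$$x^q\partial R_n(S_x,f)=H(x)-Z(x)+O(x^{q/2}/n).$$

Take $x_0$ so large that, for $x\ge x_0$, $H\asymp x^{1/\kappa}/n$ and the remainder is at most $H/2$ in size. For large $n$ the derivative is negative at $x_0$, and $R_n\to\infty$ as $x\to\infty$. Any minimizer $x_n$ is therefore a stationary point. It follows that

$$x_n\asymp n^\kappa,\qquad H(x_n)=Z(x_n)+O(n^{-1/2}),\qquad r_n=O(n^{\kappa-1}),$$

all uniformly on $\Theta$.

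Let $t_j$ be the usual unbiased estimate of $|\theta_j|^2$. In regression it is $|\int e^{-2\pi ijy}dY|^2-1/n$. In the density model it is the average of $\cos2\pi j(X_i-X_l)$ over $i\ne l$. For a finitely supported real even sequence $d_j$,

$$\operatorname{var}\sum_{j\ne0}d_jt_j\le C\sum_{j\ne0}d_j^2(n^{-1}|\theta_j|^2+n^{-2}).$$

In regression this is a direct calculation. In the density model it follows from the variance formula for $U$-statistics and the boundedness of $f$. Define

$$\hat Z(x)=-x^q\sum_{0<|j|\le J}t_j\,\partial(1-w_j)^2 .$$

The supremum over $I_n$ of the centred sum is at most its size at one endpoint plus the integral of its absolute derivative in $\log x$. That integral is over an interval of bounded length. The variance bound and the omitted frequencies thus give $\sup_{I_n}|\hat Z-Z|=O_p(\delta_n)$.

Let $\hat x$ be the smallest minimizer of $|H-\hat Z|$ on $I_n$. Comparison with $x_n$ shows that $H(\hat x)-Z(\hat x)=O_p(n^{-1/2}+\delta_n)$. On $I_n$, both $H$ and $Z$ are bounded away from zero and infinity, and

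$$\partial\log(H/Z)\ge q+1/2-o(1).$$

Hence $\log(\hat x/x_n)=O_p(n^{-1/2}+\delta_n)$. Since $\partial\log k$ is bounded, $\hat k_n=k(\hat x)$ has the stated relative error. ∎

## References

Bickel, P. J. and Ritov, Y. (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā A*, 50, 381–393.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*, Oxford University Press, Oxford.

Chiu, S.-T. (1991) Bandwidth selection for kernel density estimation, *Ann. Statist.*, 19, 1883–1905.

Fan, J. and Marron, J. S. (1992) Best possible constant for bandwidth selection, *Ann. Statist.*, 20, 2057–2070.

Hall, P. and Marron, J. S. (1987) Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation, *Probab. Theory Related Fields*, 74, 567–581.

Hall, P. and Marron, J. S. (1991) Lower bounds for bandwidth selection in density estimation, *Probab. Theory Related Fields*, 90, 149–173.

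Hall, P., Sheather, S. J., Jones, M. C. and Marron, J. S. (1991) On optimal data-based bandwidth selection in kernel density estimation, *Biometrika*, 78, 263–269.

Ingster, Yu. I. and Suslina, I. A. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York.

Jones, M. C., Marron, J. S. and Park, B. U. (1991) A simple root n bandwidth selector, *Ann. Statist.*, 19, 1919–1932.

Jones, M. C., Marron, J. S. and Sheather, S. J. (1996) A brief survey of bandwidth selection for density estimation, *J. Amer. Statist. Assoc.*, 91, 401–407.

Loader, C. R. (1999) Bandwidth selection: classical or plug-in?, *Ann. Statist.*, 27, 415–438.

Milgrom, P. and Segal, I. (2002) Envelope theorems for arbitrary choice sets, *Econometrica*, 70, 583–601.

Rice, J. and Rosenblatt, M. (1983) Smoothing splines: regression, derivatives and deconvolution, *Ann. Statist.*, 11, 141–156.

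Sheather, S. J. and Jones, M. C. (1991) A reliable data-based bandwidth selection method for kernel density estimation, *J. Roy. Statist. Soc. B*, 53, 683–690.

Utreras, F. (1983) Natural spline functions, their associated eigenvalue problem, *Numer. Math.*, 42, 107–117.
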